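# BEMA Without Girsanov: A Brownian Bridge Proof for Bias-Corrected Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the iterates of stochastic gradient descent reduces noise, but it pulls the result toward the initialization. Block and Zhang correct for this with a stabilizer called BEMA. Their main theorem shows that, in the Ornstein–Uhlenbeck model of training, the corrected average is the maximum likelihood estimator of the minimizer, is unbiased, and has an explicit mean squared error. We give a short proof of this theorem for every dimension, horizon, Hessian and nondegenerate noise covariance. Moving the linear part of the noise into the drift turns the noise into a Brownian bridge and the unknown minimizer into the estimator itself. The likelihood of the whole trajectory is then a single $d$-dimensional normal density. The proof uses no stochastic integral, martingale, discretization or change-of-measure theorem.

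## 1 Introduction

Iterate averaging is a standard remedy for noise in stochastic optimization [10]. Over a short run, however, the early iterates hold the average back. Block and Zhang [2] proposed to compensate by adding a multiple of the total displacement of the iterates, and called the resulting method BEMA. They derive the correction by treating the minimizer of a noisy quadratic as an unknown parameter and computing its maximum likelihood estimator (MLE).

Most of the work in their proof goes into finding the likelihood, which is a density on a space of paths. They invoke Girsanov's theorem, verify its hypotheses through Kazamaki's criterion and Itô's formula, and differentiate a stochastic integral in the parameter. Other derivations rest on the Cameron–Martin formula or on limits of finite-dimensional likelihoods. Since the answer is just a linear function of the path, one may ask:

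> *Can the likelihood be read directly from the equation that defines the process?*

We show that it can. **The trajectory solves its own defining equation with the minimizer replaced by the estimator and the noise replaced by an independent Brownian bridge.** This one identity gives both the likelihood and the distribution of the estimator. The only tools are the solution of a linear ODE, the independence of uncorrelated jointly Gaussian variables, and Fubini's theorem.

Section 2 describes the model and Section 3 states the results. Section 4 compares the argument with earlier ones and credits its ingredients. Complete proofs are in Appendix A.

## 2 Mathematical Preliminaries

Fix a horizon $T>0$, a learning rate $\eta>0$, an initial point $\theta_0\in\mathbb R^d$, and symmetric positive definite $d\times d$ matrices $\mathbf A$ and $\mathbf\Sigma$. All of these are known, and the matrices need not commute. Following [2], we model training on a quadratic with Hessian $\mathbf A$ and unknown minimizer $\mu\in\mathbb R^d$ by the Ornstein–Uhlenbeck (OU) process

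$$
\theta_t=\theta_0+\int_0^t\mathbf A(\mu-\theta_s)\,ds+N_t,\qquad N_t=\sqrt\eta\,\mathbf\Sigma W_t,\qquad 0\le t\le T, \tag{1}
$$

where $W$ is a standard Brownian motion in $\mathbb R^d$. Let $\mathbb P^\mu$ be the law of $\theta$ on $\mathcal C=C([0,T];\mathbb R^d)$ with its Borel $\sigma$-field. An *estimator* is a measurable map $\mathcal C\to\mathbb R^d$.

A *likelihood* is a family of densities $d\mathbb P^\mu/d\mathbb Q$, continuous in $\mu$, with respect to one $\sigma$-finite measure $\mathbb Q$. The MLE maximizes it over $\mu$. As usual, the choice of $\mathbb Q$ does not matter: passing to $\mathbb Q+\mathbb Q'$ shows that two likelihoods differ almost surely by a positive factor free of $\mu$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E_\mu$ for expectation under $\mathbb P^\mu$. We set

$$
\mathbf C=\frac{\eta}{T}\,\mathbf A^{-1}\mathbf\Sigma^2\mathbf A^{-1}
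$$

and let $\varphi$ be the density of $\mathcal N(0,\mathbf C)$ on $\mathbb R^d$.

## 3 Optimal Stabilization via a Brownian Bridge

We first record the benchmark against which the estimator is measured. This is Proposition 1 of [2], in the general form of Propositions 6 and 7 there.

**Proposition 1.** *Let $\widetilde\mu$ be an estimator whose bias $b(\mu)=\mathbb E_\mu[\widetilde\mu]-\mu$ is defined and $L$-Lipschitz on $\mathbb R^d$, with $0\le L<1$. Then for every $\mu$,*

$$
\mathbb E_\mu\|\widetilde\mu-\mu\|^2\ge(1-L)^2\operatorname{Tr}(\mathbf C).
$$

*In particular, an unbiased estimator has mean squared error at least $\operatorname{Tr}(\mathbf C)$.*

The main theorem identifies the MLE and shows that it attains this value. It is Theorem 2 of [2], together with the extension to general $\mathbf\Sigma$ in Theorem 4 and Corollary 1 there.

**Theorem 1.** *The unique MLE of $\mu$ given the trajectory (1) is*

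$$
\widehat\mu(\theta)=\frac{\mathbf A^{-1}}{T}(\theta_T-\theta_0)+\frac1T\int_0^T\theta_t\,dt. \tag{2}
$$

*Its law under $\mathbb P^\mu$ is $\mathcal N(\mu,\mathbf C)$. Hence it is unbiased, and*

$$
\mathbb E_\mu\|\widehat\mu-\mu\|^2=\frac{\eta\operatorname{Tr}(\mathbf A^{-1}\mathbf\Sigma^2\mathbf A^{-1})}{T}.
$$

*For $\mathbf\Sigma=\sigma\mathbf I$ this equals $\eta\sigma^2\operatorname{Tr}(\mathbf A^{-2})/T$.*

The body of [2] writes the isotropic case as $\mathbf\Sigma=\sigma^2\mathbf I$. We use the normalization of its appendix, which is the one that matches the stated error.

The theorem holds because (1) sees $\mu$ and $N$ only through the sum $t\mathbf A\mu+N_t$. We may therefore transfer the straight line $(t/T)N_T$ from the second summand to the first. After the transfer, the trajectory is built from one Gaussian observation of $\mu$ and from noise that has nothing to do with $\mu$. Formula (2) recovers that observation from the path.

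## 4 Related Work

**Likelihoods for the OU process.** Estimating the mean of an OU process is a classical problem, and [2] notes that formula (2) was already known. Grenander [5] and Striebel [11] construct likelihoods of processes from finite-dimensional approximations. The stationary analogue of (2), which also combines endpoints with a time average, goes back to [5]. Vennettilli et al. [12] derive a multivariate stationary version by differentiating a likelihood functional. The standard treatment for diffusions uses Girsanov's theorem [7, 8]. Ben Alaya, Friesen and Kremer [1] apply that theorem to Volterra OU processes after an invertible transformation of the path.

The proof in [2] uses Brownian motion as its reference process. The drift to be removed is then random and unbounded, which is why an integrability criterion is needed. The verification of that criterion evaluates $\int_0^T\langle\mathbf\Sigma^{-1}\mathbf AW_t,dW_t\rangle$ as a quadratic function of $W_T$. As written, this step requires $\mathbf A$ and $\mathbf\Sigma$ to commute, as they do in the isotropic case. No such step arises here.

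The shortest standard derivation we know uses $\mathbb P^0$ as the reference instead. Changing $\mu$ shifts $W$ by a linear function, so the Cameron–Martin formula [3] gives the density of the shifted noise. One carries this density through the solution map of (1), expresses $W_T$ in terms of the observed path, and maximizes the resulting quadratic exponent. We keep the two elementary steps of that derivation, namely the solution map and the equation at time $T$. The change-of-measure theorem is replaced by one vanishing covariance and Fubini's theorem. The maximization needs no calculation, because the density comes out centered at the estimator.

**Origins of the ingredients.** The decomposition of Brownian motion into its endpoint and an independent bridge is classical. So is the fact that the bridge does not depend on a constant drift (recalled, for example, in [9]). Together they explain why the endpoint of a drifted Brownian motion is sufficient for its drift. They are also an instance of the idea behind the Cameron–Martin formula, that an admissible shift moves only one Gaussian coordinate. The expression for $\widehat\mu-\mu$ in terms of $W_T$ appears in Corollary 1 of [2], where it gives the error after the MLE has been found. Our proof of Proposition 1 is the finite-difference argument of Hammersley [6] and Chapman and Robbins [4].

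Our contribution is to carry out the bridge decomposition inside (1), so that the identity giving the error also gives the likelihood. We know of no earlier proof of Theorem 1 arranged in this way.

## 5 Discussion

The proof shows that observing the whole trajectory is statistically equivalent to observing one sample from $\mathcal N(\mu,\mathbf C)$, and that the bias-corrected average is this sample. Given the sample, one can generate a trajectory with law $\mathbb P^\mu$ by drawing a fresh bridge, without knowing $\mu$. This explains why the estimator is exactly efficient at every finite horizon.

Symmetry and positivity play no role. The same proofs work for any invertible $\mathbf A$ and $\mathbf\Sigma$, with $\mathbf C=(\eta/T)\mathbf A^{-1}\mathbf\Sigma\mathbf\Sigma^\top\mathbf A^{-\top}$. The argument does need the parameter to enter the drift as an additive constant, so it does not cover an unknown Hessian or a general nonquadratic loss.

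## Appendix A: Proofs

Theorem 1 is proved in Sections A.1 and A.3. It does not use the lower bound in Section A.2.

### A.1 The Likelihood of a Trajectory

**Proposition 2.** *Under $\mathbb P^\mu$, the estimator (2) has law $\mathcal N(\mu,\mathbf C)$. Moreover, there is a $\sigma$-finite measure $\mathbb Q$ on $\mathcal C$ such that, for every $\mu$,*

$$
\frac{d\mathbb P^\mu}{d\mathbb Q}(x)=\varphi\big(\widehat\mu(x)-\mu\big). \tag{3}
$$

*Proof.* For $z\in\mathbb R^d$ and $w\in\mathcal C$, let $\Phi(z,w)$ be the solution $x\in\mathcal C$ of

$$
x_t=\theta_0+\int_0^t\mathbf A(z-x_s)\,ds+w_t. \tag{4}
$$

This is a linear ODE for $x-w$. Its unique solution is $x_t=w_t+e^{-\mathbf At}\theta_0+\int_0^te^{-\mathbf A(t-s)}\mathbf A(z-w_s)\,ds$, so $\Phi$ is well defined and continuous. Setting $t=T$ in (4) and solving for $z$ gives

$$
\widehat\mu\big(\Phi(z,w)\big)=z\qquad\text{whenever } w_T=0. \tag{5}
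$$

Now put

$$
Z=\mu+\frac{\mathbf A^{-1}N_T}{T},\qquad B_t=N_t-\frac tT N_T.
$$

Since $t\mathbf A\mu+N_t=t\mathbf AZ+B_t$, equation (1) says that $\theta=\Phi(Z,B)$. Since $B_T=0$, (5) gives $\widehat\mu(\theta)=Z\sim\mathcal N(\mu,\mathbf C)$.

The process $B$ does not involve $\mu$. It is independent of $Z$, because $B$ and $N_T$ are jointly Gaussian and, for all $t$,

$$
\operatorname{Cov}(B_t,N_T)=\Big(t-\frac tT\cdot T\Big)\eta\mathbf\Sigma^2=0.
$$

Let $\mathbb Q$ be the image under $\Phi$ of the product of Lebesgue measure on $\mathbb R^d$ and the law of $B$. For a Borel set $E\subseteq\mathcal C$,

$$
\mathbb P^\mu(E)=\int_{\mathbb R^d}\mathbb E\big[\mathbf 1_E(\Phi(z,B))\big]\,\varphi(z-\mu)\,dz=\int_E\varphi\big(\widehat\mu(x)-\mu\big)\,\mathbb Q(dx).
$$

The first equality uses independence and Fubini's theorem, and the second uses (5). Finally, $\mathbb Q$ is $\sigma$-finite, since by (5) the mass of $\{\|\widehat\mu\|\le r\}$ is the volume of a ball of radius $r$. ∎

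### A.2 Lower Bound on Mean Squared Error

*Proof of Proposition 1.* Fix $\mu$. We may assume that the mean squared error at $\mu$ is finite. Let $v$ be a unit eigenvector of $\mathbf C$ with eigenvalue $c$, and put $U=\langle v,\widetilde\mu-\mu\rangle$. For $h>0$, (3) gives

$$
\Lambda:=\frac{d\mathbb P^{\mu+hv}}{d\mathbb P^\mu}=\exp\Big(\frac hc\langle v,\widehat\mu-\mu\rangle-\frac{h^2}{2c}\Big).
$$

Under $\mathbb P^\mu$ we have $\langle v,\widehat\mu-\mu\rangle\sim\mathcal N(0,c)$, so $\mathbb E_\mu[(\Lambda-1)^2]=e^{h^2/c}-1$. By the Lipschitz assumption and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
(1-L)h&\le h+\langle v,\,b(\mu+hv)-b(\mu)\rangle=\mathbb E_{\mu+hv}[U]-\mathbb E_\mu[U]\\
&=\mathbb E_\mu[U(\Lambda-1)]\le\sqrt{\mathbb E_\mu[U^2]\,\big(e^{h^2/c}-1\big)}.
\end{aligned}
$$

Dividing by $h$ and letting $h\downarrow0$ gives $\mathbb E_\mu[U^2]\ge(1-L)^2c$. Summing over an orthonormal eigenbasis of $\mathbf C$ proves the claim. ∎

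### A.3 Maximum Likelihood Estimation

*Proof of Theorem 1.* The density $\varphi$ has its unique maximum at the origin, so the likelihood (3) has its unique maximum at $\mu=\widehat\mu(x)$. By Proposition 2, $\widehat\mu\sim\mathcal N(\mu,\mathbf C)$ under $\mathbb P^\mu$. Its mean is therefore $\mu$, and its mean squared error is $\operatorname{Tr}(\mathbf C)$. ∎
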